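\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\Rad}{\mathfrak R}
\DeclareMathOperator{\dist}{dist}

\title{The Sample Complexity of Deep Equivariant Networks on Markov Data,
for Every Finite or Compact Lie Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based upper bounds for equivariant networks have been used to recommend particular groups and irreducible representations. We determine the worst-case sample complexity itself, up to subpolynomial factors. Consider a group-convolutional ReLU network over any finite group, or a band-limited one over any compact Lie group, with spectral norms at most one, at least four channels and polylogarithmic depth. If one equivariant layer has $p$ free parameters, we prove that the network shatters $p^{1-o(1)}$ points with margin $p^{-o(1)}$. Its minimax excess risk on $n$ steps of a Markov chain with relaxation time $\tau$ is therefore $p^{\pm o(1)}\min\{1,\sqrt{\tau p/n}\}$. At fixed width a finite group $G$ gains a factor $\sqrt{|G|}$, whatever its irreducible representations are. The same rate holds for multiplicity-free feature spaces, such as spherical harmonics. With one hidden layer the answer is different: there an abelian group gains nothing. The main tool is an equivariant routing network that carries out a rearrangement specified by its input, on an arbitrary group, with almost no loss of norm.
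\end{abstract}

\noindent\textbf{Key words.} Equivariant neural networks; sample complexity; Rademacher complexity; Markov data.

\noindent\textbf{MSC codes.} 68Q32, 68T07, 62M05

\section{Introduction}

Equivariance is expected to reduce the amount of data that a network needs. Sokoli\'c et al.\ \cite{sokolic} obtained an upper bound that improves by as much as $\sqrt{|G|}$ for a finite group $G$. Later bounds depend on how the hidden layers decompose into irreducible representations (irreps). The PAC-Bayesian bound of Behboodi, Cesa and Cohen \cite{bcc} suggests an advantage for non-abelian groups, whose irreps are large. Li, Wang, Chen and Sheng \cite{li} adapted the covering argument of \cite{bft} to equivariant layers and Markov data, and they recommend low-dimensional irreps with small multiplicities.

All of these conclusions come from comparing upper bounds. To learn which of them describe the networks, we need matching lower bounds. There are two obstacles.

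\textbf{(1) Large Irreps Hide Most of the Parameters.} An input that lies in one irreducible summand can test whether a layer keeps or annihilates that summand. This reads one bit per summand. For an abelian group with few channels, it accounts for a constant fraction of the parameters. The regular representation of a symmetric group, however, has only $|G|^{1/2+o(1)}$ summands, while a filter has $|G|$ entries. A typical entry has size at most $|G|^{-1/2}$, which is too small to be read with a useful margin.

\textbf{(2) A General Group Offers No Structure for Decoding.} An error-correcting code can spread each bit over the whole filter. Decoding then requires many pieces of the filter to be brought together, in a pattern unrelated to the group law. Convolutions act identically at all sites, so with few channels it takes about $\log|G|$ binary decisions to steer a piece to its destination. If each decision cost a constant factor in norm, the margin would again be polynomially small.

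\subsection{Main Contributions}

Let the hidden layers have width $d$ and $m$ channels, and let $p$ be the dimension of the space of equivariant weight matrices.

\begin{itemize}
\item For group convolutions over every finite or compact Lie group, four channels and depth $O(\log^{3/2}p)$ suffice to shatter $p^{1-o(1)}$ points with margin $p^{-o(1)}$ (Theorem~\ref{thm:main}). The estimate is uniform over all finite groups and matches parameter counting. It also holds for multiplicity-free feature spaces with at least eight channels.
\item With one hidden layer, the capacity is $O(p/m)$, and this is exact for multiplicity-free feature spaces (Theorem~\ref{thm:one}). For an abelian group $p/m=d$, as for a network without symmetry. In this case the benefit of equivariance requires depth.
\item On Markov data the relaxation time multiplies the capacity, for every learning rule. In particular, the additive bound stated in \cite[Theorem~3.1]{li} does not hold in general (Remark~\ref{rem:add}).
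\end{itemize}

\subsection{Related Work}

\textbf{Upper bounds.} Our model includes group-convolutional networks \cite{cw} and, with exact integration, spherical and steerable networks with Fourier nonlinearities \cite{sph,cesa}. The bounds closest to our setting are \cite{bcc,li}. Our upper bound for deep networks is standard parameter counting, as in Long and Sedghi \cite{long}, combined with the Hoeffding inequality of \cite{fjs}. The main contribution is the lower bound.

\textbf{Lower bounds.} Behboodi and Cesa \cite{bc} prove a lower bound of order $n^{-1/2}$ for one equivariant hidden layer under a Euclidean constraint on the filters. It does not grow with the group or the width. Sepliarskaia, Langer and Schmidt-Hieber \cite{sls} bound the VC dimension of deep group-convolutional networks from both sides, without constraints on norms or margins. For one unstructured hidden layer of bounded spectral norm, Vardi, Shamir and Srebro \cite{vss} show that the capacity is linear in the width. The lower bound in Theorem~\ref{thm:one} uses their mechanism. Daniely and Granot \cite{dg} obtain a width-dependent lower bound with a specially designed activation that is not pointwise.

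\textbf{Borrowed ideas.} We use the classical decoding of Reed--Muller codes along lines \cite{yek}, the random subproducts of Erd\H{o}s and R\'enyi \cite{er}, and randomization to avoid congestion, in the spirit of Valiant and Brebner \cite{vb}. Our switch is a ReLU analogue of the Zeno effect as used in interaction-free measurement \cite{kwiat}.

\subsection{Outline}

Section~\ref{sec:pre} defines the networks and the data. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:con} lists what remains open. The proofs are in the appendices, with the main construction in Appendix~\ref{app:reg}.

\section{Preliminaries and Notations}\label{sec:pre}

\subsection{Equivariant Neural Network}

Let $G$ be a compact group with Haar probability measure. A \emph{feature space} is a finite-dimensional subspace $V_0$ of the real space $L^2(G)$ that contains the constants and is invariant under left translation. Let $\Pi$ be the orthogonal projection onto $V_0$, and let $\sigma(t)=\max\{t,0\}$. A layer with $m$ channels is $V=V_0^m$, and its width is $d=\dim V$. A network with $L$ hidden layers computes
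\begin{equation}\label{eq:net}
h_0=x,\qquad h_l=\Pi\sigma(W_lh_{l-1}),\qquad f(x)=\langle u,h_L\rangle .
\end{equation}
Here $\sigma$ acts pointwise, $\Pi$ acts on each channel, each $W_l:V\to V$ commutes with $G$, and $u\in V$ is constant in each channel. The class $\cH_L$ consists of these functions on the unit ball of $V$, with $\|u\|\le1$ and all spectral norms $\|W_l\|\le1$.

By homogeneity, other norm bounds only rescale the margin. Also $\cH_L\subset\cH_{L+1}$, because we can append a layer that averages each channel over $G$, and these averages are nonnegative.

Let $m_\psi$ be the multiplicity in $V$ of the real irrep $\psi$, and let $c_\psi\in\{1,2,4\}$ be the dimension of its commutant. By Schur's lemma, the number of parameters in one layer and the number of irreducible summands are
\[
p=\sum_\psi c_\psi m_\psi^2,\qquad \ell=\sum_\psi m_\psi .
\]

\textbf{Regular feature spaces.} We call $V_0$ \emph{regular} if $G$ is a compact Lie group with a bi-invariant Riemannian metric, and $V_0$ is spanned by the Laplace eigenfunctions with eigenvalue at most $B^2$, where $B\ge1$. Finite groups are the zero-dimensional case. For them $V_0=L^2(G)$ and $\Pi=I$, so \eqref{eq:net} is the usual group-convolutional network. A regular space is a sum of full isotypic components of $L^2(G)$. Hence $m_\psi=m\dim\psi/c_\psi$ for each irrep present, and $p=md$.

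\textbf{Multiplicity-free feature spaces.} We call $V_0$ \emph{multiplicity-free} if no irrep occurs in it twice. Then $m_\psi=m$ for each irrep present, and $m\ell\le p\le4m\ell$.

For $m\ge4$ we have $p\ge16$, and we put
\[
\Lambda=\exp\sqrt{\ln p\,\ln\ln p}=p^{o(1)} .
\]
The letter $K$ denotes a constant whose value may change. In statements about regular spaces it depends only on the identity component of $G$ and its metric. Otherwise it is absolute. In particular, one constant serves for all finite groups.

\subsection{Markov Datasets}

The data $(x_t,y_t)_{t\le n}$ form a stationary Markov chain with $\|x_t\|\le1$, $y_t\in\{\pm1\}$ and marginal law $\pi$. Let $\beta$ be the norm of the Markov operator on the mean-zero functions in $L^2(\pi)$. The \emph{relaxation time} is $1/(1-\beta)$.

\subsection{Generalization Bound}

For $0<\gamma\le1$ let $l_\gamma(t)=\min\{1,\sigma(1-t/\gamma)\}$. Write $\mathcal R_\gamma(f)=\E_\pi l_\gamma(yf(x))$, and let $\widehat{\mathcal R}_\gamma(f)$ be the corresponding sample average. The minimax excess risk is
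\[
\mathcal E_n(\tau,\gamma)=\inf_{\hat y}\ \sup\Big(\E\,\pi\{\hat y(x)\ne y\}-\inf_{f\in\cH_L}\mathcal R_\gamma(f)\Big).
\]
The infimum is over all rules that turn a trajectory into a classifier $\hat y$. The supremum is over all chains with relaxation time at most $\tau$. With independent uniform signs $\epsilon_i$, the worst-case Rademacher complexity is
\[
\Rad_n(\cH_L)=\sup_{\|x_i\|\le1}\E\sup_{f\in\cH_L}\frac1n\sum_{i=1}^n\epsilon_if(x_i).
\]

A class \emph{shatters $x_1,\dots,x_H$ with margin $\gamma$} if for each $y\in\{\pm1\}^H$ it contains an $f$ with $y_if(x_i)\ge\gamma$ for all $i$. This implies
\begin{equation}\label{eq:shat}
\Rad_n\ge\tfrac\gamma2\min\{1,\sqrt{H/n}\}.
\end{equation}
Indeed, repeat $H'=\min\{H,n\}$ of the points $\lfloor n/H'\rfloor$ times each, fill the sample with zeros, and use Khintchine's inequality $\E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$.

\section{Main Results}\label{sec:main}

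We first reduce the statistical problem to shattering. We then determine how many points the networks shatter.

\subsection{Upper and Lower Bounds with Markov Datasets}

\begin{theorem}\label{thm:markov}
For every feature space and every chain with relaxation time at most $\tau$,
\begin{equation}\label{eq:upper}
\tfrac12\mathcal E_n(\tau,\gamma)\le\E\sup_{f\in\cH_L}\big|\mathcal R_\gamma(f)-\widehat{\mathcal R}_\gamma(f)\big|\le K\sqrt{\frac{\tau pL\ln(2L/\gamma)}n}.
\end{equation}
Also $\Rad_n(\cH_L)\le K\sqrt{pL\ln(2L)/n}$. Conversely, if $\cH_L$ shatters $H$ points with margin $\gamma$, then for all $\tau\ge1$,
\begin{equation}\label{eq:lower}
\mathcal E_n(\tau,\gamma)\ge\tfrac1{16}\min\{1,\sqrt{\tau H/n}\}.
\end{equation}
The lower bound uses only reversible, uniformly ergodic chains whose law is $G$-invariant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:markov}.\end{proof}

\subsection{Capacity of Equivariant Neural Networks}

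\subsubsection{Networks with One Hidden Layer}

\begin{theorem}\label{thm:one}
For every feature space and all $m,n\ge1$,
\[
\frac1K\min\Big\{1,\sqrt{\frac\ell n}\Big\}\le\Rad_n(\cH_1)\le2\sqrt{\frac p{mn}} .
\]
Thus $\Rad_n(\cH_1)$ has order $\min\{1,\sqrt{\ell/n}\}$ when $V_0$ is multiplicity-free.
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\subsubsection{Multi-layer Networks}

The next lemma is the core of the paper. Its networks have the form \eqref{eq:net} but are not yet normalized.

\begin{lemma}\label{lem:reg}
Let $V_0$ be regular and $m\ge4$. There are $H\ge p\Lambda^{-K}$ inputs $x_i\in V$, and networks $f_y$ indexed by $y\in\{\pm1\}^H$, with at most $K(\ln p)^{3/2}$ hidden layers, such that
\[
y_if_y(x_i)\ge\Lambda^{-K}\qquad\text{for all }y,i.
\]
Only the first layer $W^y$ depends on $y$. The norms $\|x_i\|$ and $\|W^y\|$ are at most $\Lambda^K$, and so is the product of the norms of the other layers and the readout. If $G$ is trivial, there are also vectors $\bar x_i$ of norm at most $\Lambda^K$ with $|W^yx_i|\le\bar x_i$ entrywise for all $y$.
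\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

\begin{lemma}\label{lem:lift}
For every feature space, if $m\ge8$ and $L\ge K(\ln p)^{3/2}$, then $\cH_L$ shatters at least $m\ell\Lambda^{-K}$ points with margin $\Lambda^{-K}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lift}.\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $V_0$ is regular and $m\ge4$, or that $V_0$ is multiplicity-free and $m\ge8$. Let $L\ge K(\ln p)^{3/2}$. Then $\cH_L$ shatters at least $p\Lambda^{-K}$ points with margin $\Lambda^{-K}$. For all $n,\tau\ge1$ and $0<\gamma\le\Lambda^{-K}$,
\begin{align*}
\Lambda^{-K}\min\Big\{1,\sqrt{\frac pn}\Big\}&\le\Rad_n(\cH_L)\le K\sqrt{\frac{pL\ln(2L)}n},\\
\Lambda^{-K}\min\Big\{1,\sqrt{\frac{\tau p}n}\Big\}&\le\mathcal E_n(\tau,\gamma)\le K\sqrt{\frac{\tau pL\ln(2L/\gamma)}n}.
\end{align*}
\end{theorem}
\begin{proof}
In the regular case, normalize the inputs and weights of Lemma~\ref{lem:reg} and use $\cH_L\subset\cH_{L+1}$. In the multiplicity-free case, use Lemma~\ref{lem:lift} and $p\le4m\ell$. Then apply \eqref{eq:shat} and Theorem~\ref{thm:markov}.
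\end{proof}

Both quantities are at most one. The bounds therefore match up to $p^{o(1)}$ whenever $L$ and $\ln(1/\gamma)$ are $p^{o(1)}$.

\begin{remark}[The gain from equivariance]
A group-convolutional layer of width $d$ over a finite group has $p=d^2/|G|$. The trivial group at the same width has $p=d^2$. For $m\ge4$, $n\ge d^2$ and $K(\ln d)^{3/2}\le L\le d^{o(1)}$, the ratio of the two Rademacher complexities is therefore $\sqrt{|G|}\,d^{\pm o(1)}$. To this accuracy, two groups of the same order give the same gain. For $L=1$ and abelian $G$, Theorem~\ref{thm:one} shows that the ratio is bounded by a constant.
\end{remark}

\begin{remark}[Dependence is not an additive cost]\label{rem:add}
For a stationary chain and a fixed confidence level, \cite[Theorem~3.1]{li} bounds the generalization gap by twice the Rademacher complexity of the loss class, plus terms of order $\sqrt{t_{\rm mix}/n}$ and $\sqrt{\tau/n}$. Here is a counterexample.

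Let $\pi$ be uniform on $H$ points shattered with margin $\gamma$, with an independent uniform label. Let the chain redraw its state from $\pi$ with probability $1/\tau$ and otherwise stay put. Then $t_{\rm mix}=O(\tau)$. Take $n=\lfloor\tau\sqrt H/10\rfloor$ with $H$ large. With probability at least $0.9$ no point is drawn twice, and then some network has empirical margin loss $0$ and true error $1/2$. The asserted bound is $O(\Rad_n(\cH_L)/\gamma+H^{-1/4})$, whose first term tends to zero as $\tau\to\infty$.

The step that fails is a symmetrization identity that \cite{li} attributes to \cite{truong}. Exchanging single time indices between two independent trajectories does not preserve their law.
\end{remark}

\section{Examples}\label{sec:ex}

For orthogonal weights and up to depth and logarithmic factors, the squared complexity term of \cite{li} is $d\max_\psi c_\psi m_\psi$. The table compares it with the capacity $p$ from Theorem~\ref{thm:main}. Constant factors are omitted, and $B$ is the bandwidth.

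\begin{center}
\begin{tabular}{lcccc}
\hline
Signals on & width $d$ & summands $\ell$ & term in \cite{li} & capacity $p$\\
\hline
$SO(2)$ & $mB$ & $mB$ & $m^2B$ & $m^2B$\\
the sphere $S^2$ & $mB^2$ & $mB$ & $m^2B^2$ & $m^2B$\\
$SO(3)$ & $mB^3$ & $mB^2$ & $m^2B^4$ & $m^2B^3$\\
a symmetric group $G$ & $m|G|$ & $m|G|^{1/2+o(1)}$ & $m^2|G|^{3/2-o(1)}$ & $m^2|G|$\\
\hline
\end{tabular}
\end{center}

The experiments in \cite{li} use $SO(2)$ and vary a common multiplicity $m$. At fixed width, our results give capacity $md$ for deep networks and capacity $d$ for one hidden layer. This supports the advice to keep multiplicities small in deep networks. Low-dimensional irreps have no separate advantage: at equal width and multiplicity, the sphere has smaller capacity than the circle.

\section{Conclusion}\label{sec:con}

For regular and multiplicity-free feature spaces, the worst-case sample complexity of deep spectrally bounded networks is governed by $\tau\sum_\psi c_\psi m_\psi^2$. The results concern worst-case data and leave a subpolynomial factor undetermined. For other feature spaces they place the capacity only between $m\ell$ and $p$. We also do not know the least depth at which a general non-abelian group with boundedly many channels reaches capacity $p^{1-o(1)}$.

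\appendix

\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

\begin{lemma}[\cite{fjs}]\label{lem:hoeff}
For a stationary chain $(z_t)$ with $\beta<1$, a bounded function $h$ and $\lambda\in\R$,
\[
\E\exp\Big(\lambda\sum_{t=1}^n(h(z_t)-\pi h)\Big)\le\exp\Big(\frac{1+\beta}{1-\beta}\cdot\frac{n\lambda^2\|h\|_\infty^2}2\Big).
\]
\end{lemma}

\textbf{Step 1: Upper bounds.} The activation $\Pi\sigma$ is $1$-Lipschitz and fixes $0$. Two members of $\cH_L$ therefore differ in supremum norm by at most $\|u-u'\|+\sum_l\|W_l-W_l'\|$. Each of these $L+1$ parameters lies in the unit ball of a normed space of dimension at most $p$. For $\varepsilon\le1$, the loss class thus has an $\varepsilon$-cover in supremum norm of size
\[
\big(3(L+1)/(\gamma\varepsilon)\big)^{(L+1)p}.
\]
By Lemma~\ref{lem:hoeff}, the process $\mathcal R_\gamma-\widehat{\mathcal R}_\gamma$ has sub-Gaussian increments for $\sqrt{2\tau/n}$ times this norm. It vanishes at $f=0$, and the loss class has diameter at most one. Dudley's entropy integral gives the second inequality in \eqref{eq:upper}. The first follows by taking the sign of a minimizer of $\widehat{\mathcal R}_\gamma$. The same cover of $\cH_L$, without the factor $1/\gamma$, bounds $\Rad_n$.

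\textbf{Step 2: Lower bound.} We use Assouad's method. Put $\varepsilon=\frac14\min\{1,\sqrt{\tau H/n}\}$. For $b\in\{\pm1\}^H$ let $\pi_b$ be the law of $(gx_i,y)$, where $i$ is uniform, $g$ is Haar distributed, and $y=b_i$ with probability $(1+\varepsilon)/2$. The networks are invariant, so $\inf_f\mathcal R_\gamma(f)\le(1-\varepsilon)/2$.

Let the chain redraw from $\pi_b$ with probability $1/\tau$ and otherwise stay put. It has relaxation time $\tau$ and the other stated properties. The times of the draws have a law independent of $b$, and their expected number is at most $1+n/\tau$. If $b$ and $b'$ differ in one coordinate, the relative entropy of the two trajectory laws is therefore at most
\[
\Big(1+\frac n\tau\Big)\frac\varepsilon H\ln\frac{1+\varepsilon}{1-\varepsilon}\le\Big(1+\frac n\tau\Big)\frac{3\varepsilon^2}H\le\frac38 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. So for uniform $b$, the prediction $\hat y(gx_i)$ differs from $b_i$ with probability at least $1/4$. The average error is at least $(1-\varepsilon)/2+\varepsilon/4$, which proves \eqref{eq:lower}. \qed

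\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Split $V_0$ into orthogonal irreducible subspaces $V^{(1)},\dots,V^{(\ell/m)}$. One consists of the constants, and the others consist of functions with mean zero. Any choice of one $m\times m$ matrix for each $V^{(i)}\otimes\R^m$ defines an equivariant layer, whose norm is the largest of the matrix norms.

\begin{lemma}\label{lem:flat}
Each nonconstant $V^{(i)}$ contains a unit vector $\phi_i$ with $\int\sigma(\phi_i)=\int\sigma(-\phi_i)\ge1/3$.
\end{lemma}
\begin{proof}
Let $\phi$ be a standard Gaussian vector in $V^{(i)}$, and let $r=\dim V^{(i)}$. By invariance, $\phi(g)$ has variance $r$ for every $g$. Hence $\E\|\phi\|_1=\sqrt{2r/\pi}\ge\sqrt{2/\pi}\,\E\|\phi\|_2$. Finally, $\int\sigma(\pm\phi)=\|\phi\|_1/2$.
\end{proof}

For the constant summand we put $\phi_i=1$.

\textbf{Step 1: Upper bound.} Let $\mu_\psi=m_\psi/m$. For each copy of $\psi$ in $V$ and each copy in $V_0$, choose $c_\psi$ isometric intertwiners between them that are orthogonal in the Hilbert--Schmidt sense, and extend them by zero. This gives a basis $(A_{\psi,r})$ of the equivariant maps $V\to V_0$. If $x_\psi$ is the $\psi$-isotypic part of $x$, then
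\[
\sum_r\|A_{\psi,r}x\|^2=c_\psi\mu_\psi\|x_\psi\|^2 .
\]
Let $A=\sum w_{\psi,r}A_{\psi,r}$ have norm at most one. Its $\psi$-block has rank at most $\mu_\psi\dim\psi$, so $\sum_rw_{\psi,r}^2\le\mu_\psi$. The Cauchy--Schwarz inequality with weights $c_\psi\mu_\psi$ gives
\begin{equation}\label{eq:neuron}
\int_G\sup_{\|A\|\le1}|(Ax)(g)|^2\,dg\le\Big(\sum_\psi c_\psi\mu_\psi^2\Big)\|x\|^2=\frac p{m^2}\|x\|^2 .
\end{equation}
Every $f\in\cH_1$ has the form $\sum_{c\le m}u_c\int\sigma(A_cx)$, with $\|A_c\|\le1$ and $\sum|u_c|\le\sqrt m$. The contraction inequality \cite[Theorem~4.12]{lt} states that $\E\sup_t|\sum\epsilon_i\sigma(t_i)|\le2\E\sup_t|\sum\epsilon_it_i|$ when $t$ ranges over a bounded subset of $\R^n$. Applying it for each $g$, and then using \eqref{eq:neuron} with $x=\sum\epsilon_ix_i$, we obtain
\[
\E\sup_f\sum_i\epsilon_if(x_i)\le2\sqrt m\;\E\int_G\sup_A\Big|\Big(A\sum_i\epsilon_ix_i\Big)(g)\Big|\,dg\le2\sqrt{pn/m}.
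\]

\textbf{Step 2: Lower bound.} Use $m'$ channels, where $m'\in(m/2,m]$ is a power of two. Let $\mathsf H$ be the orthogonal Sylvester--Hadamard matrix of order $m'$. At least half of the entries in each of its columns are positive. For bits $b_{i,c}\in\{0,1\}$, let the layer act on $V^{(i)}\otimes\R^{m'}$ by $\mathsf H\operatorname{diag}(b_{i,\cdot})$. Let every entry of $u$ be $1/\sqrt{m'}$.

By Lemma~\ref{lem:flat}, $f(\phi_i\otimes e_c)=a_{i,c}b_{i,c}$ with fixed numbers $a_{i,c}\ge1/3$. After subtracting the fixed values $a_{i,c}/2$, which does not change the Rademacher complexity, we have shattered at least $\ell/2$ points with margin $1/6$. Now use \eqref{eq:shat}. \qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

The first layer will write a codeword on the group, with one symbol at each of many sites. The input specifies routes that bring these symbols together in small sets. Every set has the requested label as its parity, so the final average over the group is large. We need two known facts.

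\begin{lemma}[Reed--Muller decoding, see \cite{yek}]\label{lem:rm}
Let $q\ge4$ be a power of two and let $r\ge1$. There is a set $J\subset\F_q^r$ with $|J|\ge(q/(2r))^r$ such that, for each $b\in\F_2^J$, some function $C:\F_q^r\to\F_2$ satisfies
\[
\sum_{t\in\F_q\setminus\{0\}}C(j+tz)=b_j\qquad(j\in J,\ z\in\F_q^r).
\]
\end{lemma}
\begin{proof}
The polynomial functions of total degree at most $q-2$ form a space of dimension $\binom{r+q-2}r\ge(q/(2r))^r$. Choose $J$ so that evaluation on $J$ is an isomorphism, and choose such a polynomial $F$ with $F(j)=b_j$ on $J$. A univariate polynomial of degree at most $q-2$ sums to zero over $\F_q$. Hence $\sum_{t\ne0}F(j+tz)=b_j$. Compose $F$ with an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$.
\end{proof}

\begin{lemma}[{\cite[Theorem~4.1.1]{tropp}}]\label{lem:tropp}
For operators $E_i$ on a Euclidean space of dimension at most $d$,
\[
\E\Big\|\sum_i\epsilon_iE_i\Big\|\le\sqrt{2v\ln(2d)},\qquad v=\max\Big\{\Big\|\sum_iE_iE_i^*\Big\|,\Big\|\sum_iE_i^*E_i\Big\|\Big\}.
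\]
\end{lemma}

\textbf{Step 1: Fix the geometry and the parameters.}
Let $k=\lfloor m/4\rfloor$ and $\Gamma=G\times\Z_k$, with Haar probability measure. After multiplication by $\sqrt k$, a block of $k$ channels is isometrically a function on $\Gamma$. This scaling commutes with $\sigma$. We use four such blocks, called \emph{tracks}, and set any remaining channels to zero. In this appendix $h_1,\dots,h_4$ denote the four tracks of the current layer.

Give $\Gamma$ its bi-invariant Riemannian distance, with distance $\infty$ between different components. The right translations $R_sh(v)=h(vs^{-1})$ are isometries of $L^2(\Gamma)$. They commute with the action of $G$, with the Laplacian and with $\Pi$. For a radius $\rho$ define the bumps
\[
\varphi_g(v)=\sigma\big(1-\dist(g,v)/\rho\big),\qquad\text{so that}\quad R_s\varphi_g=\varphi_{gs}.
\]
If $G$ is finite, all balls are single points, $\varphi_g$ is the indicator of $g$, and the errors in Step~6 vanish.

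Let $\omega(t)$ be the measure of a closed ball of radius $t$. Let $D=\dim G$, and let $n_\Gamma$ be the number of components of $\Gamma$. Up to factors that depend only on the identity component of $G$, we have $\omega(t)\asymp\min\{1,t\}^D/n_\Gamma$, and Weyl's law gives $d\asymp n_\Gamma B^D$. Put
\[
\delta=1/B,\qquad\rho=\Lambda^{K_0}/B,
\]
where $K_0\ge1$ will be fixed in Step~6. Then
\begin{equation}\label{eq:vol}
\omega(\delta)\asymp1/d,\qquad\omega(\rho/2)\asymp\omega(4\rho)\le K\Lambda^{DK_0}/d .
\end{equation}
Let $q$ be the power of two in $[\Lambda,2\Lambda)$. Let $T$ be the least integer with $(2^T-1)\omega(\delta)\ge32q$. Then $q\ge8$ and $8\le T\le K\ln p$. Set
\[
M=\frac1{128\,q^2T^2\,\omega(4\rho)} .
\]
If $M<q$, then \eqref{eq:vol} gives $p\le d^2\le\Lambda^K$, and one point suffices. In that case, send a constant input to $\pm(1,-1)$ in two channels and read out the difference of the channels.

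Otherwise let $N=q^r$ be the largest power of $q$ with $N\le M$, and take $J$ from Lemma~\ref{lem:rm}. We record that
\begin{equation}\label{eq:density}
\frac1{128q^3T^2}\le N\omega(4\rho)\le\frac1{128q^2T^2}.
\end{equation}
The constants $K$ in Steps~2--6 do not depend on $K_0$.

\textbf{Step 2: Choose the routes.}
A \emph{lane} is a pair $\alpha=(t,\iota)\in(\F_q\setminus\{0\})\times\{0,1\}$. There are $2q-2$ lanes. Choose the following elements of $\Gamma$ independently and uniformly:
\begin{itemize}
\item shifts $s_1,\dots,s_T$ and offsets $o_1,\dots,o_T$;
\item sources $g_{\alpha,\zeta}$, for all lanes $\alpha$ and all $\zeta\in\F_q^r$;
\item meeting points $v_z$ for $z\in\F_q^r$, and lane offsets $w_\alpha$.
\end{itemize}

Fix $j\in J$. A \emph{packet} is a pair $P=(\alpha,z)$ with $\alpha=(t,\iota)$. Its source is $P_0=g_{\alpha,j+tz}$ and its target is $P_*=v_zw_\alpha$. Each source belongs to exactly one packet. The route of $P$ is the lexicographically first nonzero $e\in\{0,1\}^T$ with
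\[
\dist(P_0s_1^{e_1}\cdots s_T^{e_T},P_*)\le\delta .
\]
If there is none, put $e=0$ and call $P$ \emph{lost}. Its position after $i$ stages is $P_i=P_0s_1^{e_1}\cdots s_i^{e_i}$.

The products $s_1^{e_1}\cdots s_T^{e_T}$ with $e\ne0$ are uniform and pairwise independent. To see this, take a shift that occurs in just one of two products, and condition on all the other shifts. By Chebyshev's inequality, a packet is lost with probability at most $1/((2^T-1)\omega(\delta))\le1/(32q)$.

Call $P$ \emph{clean} if it is not lost and
\begin{align}
\dist(P_i,P'_i)&>4\rho&&\text{for all }P'\ne P\text{ and }0\le i\le T,\label{eq:c1}\\
\dist(P_{i-1}o_i,\,P'_{i'-1}o_{i'})&>4\rho&&\text{for all }P'\text{ and all }i\ne i'\text{ in }\{1,\dots,T\}.\label{eq:c2}
\end{align}
Condition on the shifts. The sources and targets of two distinct packets are four independent uniform elements. The route of $P$ depends only on $P_0^{-1}P_*$, which is independent of $P_0$. Hence $P_i$ and $P'_i$ are independent and uniform, and each inequality in \eqref{eq:c1} fails with probability $\omega(4\rho)$. The same holds in \eqref{eq:c2}, because the offsets $o_i$ are independent of all positions. A packet has at most $4qNT^2$ inequalities to satisfy. By \eqref{eq:density}, it fails to be clean with probability at most $1/(16q)$.

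Let $Z_j$ be the set of $z$ for which all the packets $(\alpha,z)$ are clean, and call these packets \emph{active}. Each $z$ lies outside $Z_j$ with probability at most $1/8$. Two applications of Markov's inequality show that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
J'=\{j\in J:|Z_j|\ge N/2\}\quad\text{satisfies}\quad|J'|\ge|J|/2 .
\end{equation}

We need two more properties of the sources. Let $\Sigma$ be the sum of the indicators of the $\rho$-balls around all sources. Then $\E\|\Sigma\|^2\le2qN\omega(\rho)+(2qN\omega(\rho))^2\le1/8$. So, except with probability at most $1/8$,
\begin{equation}\label{eq:sigma}
\|\Sigma\|\le1 .
\end{equation}
Next, a binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\E X$. So, except with probability at most $1/8$,
\begin{equation}\label{eq:load}
\#\{\zeta:g_{\alpha,\zeta}\in G\times\{a\}\}\le6N/k+\log_2(16qk)\qquad\text{for all }\alpha\text{ and }a\in\Z_k .
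\end{equation}
Fix a choice of all the random elements for which \eqref{eq:good}--\eqref{eq:load} hold.

\textbf{Step 3: Define the inputs and the first layer.}
In Steps~3--5 we describe an \emph{ideal} computation in $L^2(\Gamma)^4$, in which $\Pi$ is omitted. For $j\in J'$ define
\[
\Theta_j=\sum_{P\text{ active}}\ \sum_{i:\,e_i(P)=0}\varphi_{P_{i-1}o_i},\qquad\chi_j=\sum_{z\in Z_j}\varphi_{v_z}.
\]
The function $\Theta_j$ records the stages at which each packet must stay where it is. Its bumps have disjoint supports, by \eqref{eq:c1} and \eqref{eq:c2}. Since $\delta\le\rho$, condition \eqref{eq:c1} with $i=T$ shows that the targets of active packets are more than $2\rho$ apart. In particular, the bumps in $\chi_j$ also have disjoint supports.

For $a\in\Z_k$ and $j\in J'$, the ideal input is
\[
x_{a,j}=\Big(\sqrt N\varphi_{(1,a)},\ \sum_{P\text{ not active}}\varphi_{P_0},\ T\Theta_j,\ q\chi_j\Big).
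\]
Its norm is at most $\Lambda^K$, by \eqref{eq:density} and \eqref{eq:sigma}.

Write the labels as $y_{a,j}=2b_{a,j}-1$, and put $b_{a,j}=0$ for $j\in J\setminus J'$. Let $C_a$ be the function that Lemma~\ref{lem:rm} assigns to $b_{a,\cdot}$. Split it as $C_a=C_{a,0}+C_{a,1}$ modulo $2$, where both summands take values in $\{0,1\}$. Any splitting works until Step~7.

Let $E_{g,a}$ be the operator that restricts a function to $G\times\{a\}$ and then applies $R_{(1,a)^{-1}g}$. It commutes with $G$ and with $\Pi$, and it sends $\varphi_{(1,a)}$ to $\varphi_g$. Put
\[
U=\frac1{\sqrt N}\sum_{\alpha=(t,\iota)}\ \sum_{a,\zeta}\big(2C_{a,\iota}(\zeta)-1\big)E_{g_{\alpha,\zeta},a},\qquad
W^y(h_1,h_2,h_3,h_4)=(Uh_1-h_2,\,0,\,h_3,\,h_4).
\]
On the input $x_{a,j}$, give the packet $P=((t,\iota),z)$ the bit $\xi_P=C_{a,\iota}(j+tz)$. In the first track of $W^yx_{a,j}$, the coefficient of $\varphi_{P_0}$ is $2\xi_P-1$ if $P$ is active, and $2\xi_P-2\le0$ otherwise. An active bump meets no other bump. After $\sigma$, the first two tracks are therefore
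\begin{equation}\label{eq:start}
h_1=\sum_{P\text{ active}}\xi_P\varphi_{P_0},\qquad h_2=0 .
\end{equation}
All later layers act as the identity on tracks $3$ and $4$. These tracks are nonnegative, so they never change.

\textbf{Step 4: Route the packets.}
Put $\nu=\lceil\sqrt T\rceil$, $\theta=\pi/(2\nu)$ and $\kappa=\cos^{2\nu}\theta$. We construct $T$ stages such that, after stage $i$,
\begin{equation}\label{eq:stage}
h_1=\kappa^i\sum_{P\text{ active}}\xi_P\varphi_{P_i},\qquad h_2=0 .
\end{equation}
For $i=0$ this is \eqref{eq:start}. Stage $i$ has three parts, and every linear map below is followed by $\sigma$.

\emph{Separate.} Apply $\nu$ times the map
\[
(h_1,h_2)\mapsto\Big(h_1\cos\theta-h_2\sin\theta,\ \ h_1\sin\theta+h_2\cos\theta-\frac\theta TR_{o_i}^{-1}h_3\Big).
\]
Outside the active bumps, both tracks remain zero. On the support of an active bump $\varphi=\varphi_{P_{i-1}}$, the state starts at $(\lambda,0)\varphi$, where $\lambda=\kappa^{i-1}\xi_P\in[0,1]$. By \eqref{eq:c1} and \eqref{eq:c2}, the subtracted term equals $0$ there if $e_i(P)=1$, and equals $\theta\varphi$ if $e_i(P)=0$.
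\begin{itemize}
\item If $e_i(P)=1$, the state rotates through the nonnegative quadrant, where $\sigma$ has no effect. It ends at $(0,\lambda)\varphi$.
\item If $e_i(P)=0$, then $\sigma$ erases the second coordinate at every layer, because $\lambda\sin\theta\le\theta$. The state ends at $(\lambda\cos^\nu\theta,0)\varphi$.
\end{itemize}

\emph{Move.} Apply $(h_1,h_2)\mapsto(h_1,\kappa R_{s_i}h_2)$ once. Every active packet is now at $P_i$, and the supports are disjoint by \eqref{eq:c1}.

\emph{Merge.} Apply the rotation by $-\theta$ a total of $\nu$ times, with nothing subtracted. A moved packet rotates from $(0,\kappa\lambda)$ to $(\kappa\lambda,0)$. For a packet that stayed, each rotation creates a nonpositive second coordinate, which $\sigma$ erases. It ends at $(\lambda\cos^{2\nu}\theta,0)=(\kappa\lambda,0)$. This proves \eqref{eq:stage}.

The separating layers have norm at most $1+\theta/T$, and the others have norm at most one. The product of all these norms is at most $(1+\theta/T)^{\nu T}\le e^{\pi/2}$. Since $\cos\theta\ge e^{-\theta^2}$ for $0\le\theta\le1$, the total attenuation satisfies
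\[
\kappa^T\ge e^{-2\nu T\theta^2}\ge e^{-5\sqrt T}\ge\Lambda^{-K}.
\]

\textbf{Step 5: Compute the parities.}
At this point of the ideal computation, replace each $\varphi_{P_T}$ in \eqref{eq:stage} by $\varphi_{P_*}$. Step~6 accounts for this change. Apply the layer
\[
h_1\mapsto\kappa^{-T}\sum_\alpha R_{w_\alpha}^{-1}h_1,
\]
which has norm at most $2q\kappa^{-T}$. The target bumps are disjoint. So for $z\in Z_j$, the first track equals $S_z\varphi_{v_z}$ on the support of $\varphi_{v_z}$, where
\[
S_z=\sum_\alpha\xi_{(\alpha,z)}\in\{0,\dots,2q-2\},\qquad S_z\equiv\sum_{t\ne0}C_a(j+tz)\equiv b_{a,j}\pmod2 .
\]
For $\eta=q,q/2,\dots,2,1$ in turn, apply
\[
(h_1,h_2)\mapsto\Big(h_1+h_2-\frac\eta qh_4,\ \ \frac\eta qh_4-h_1-h_2\Big).
\]
After $\sigma$, the sum $h_1+h_2$ has been replaced by $|h_1+h_2-\eta\chi_j|$. The map $S\mapsto|S-\eta|$ sends the integers in $[0,2\eta]$ into $[0,\eta]$. It preserves parity when $\eta$ is even and reverses it when $\eta=1$. We therefore end with $h_1+h_2=(1-b_{a,j})\chi_j$ where $\chi_j>0$, and with $h_1+h_2\ge0$ elsewhere.

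A last hidden layer puts $\sigma(h_4/q-h_1-h_2)=b_{a,j}\chi_j$ in the first track. The readout is
\[
\int_\Gamma(2h_1-h_4/q)=y_{a,j}\int_\Gamma\chi_j .
\]
By \eqref{eq:vol}, \eqref{eq:density} and the definition of $J'$,
\begin{equation}\label{eq:signal}
\int_\Gamma\chi_j\ge\tfrac14N\omega(\rho/2)\ge\Lambda^{-K}.
\end{equation}
Each of the last $\log_2q+2$ hidden layers has norm at most $3$, and so does the readout. Let $\Xi$ be the product of $\max\{1,\text{norm}\}$ over the readout and all layers after the first, with norms taken on $L^2(\Gamma)^4$. Then $\Xi\le\Lambda^K$. The number of hidden layers is $L=O(\nu T+\log q)\le K(\ln p)^{3/2}$.

\textbf{Step 6: Restore the band limit.}
The actual network has the same weights, restricted to $V$. It receives $\Pi x_{a,j}$ and applies $\Pi$ after every $\sigma$. We compare it with the ideal computation. For a Lipschitz function $h$ on $\Gamma$, the spectral theorem gives
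\begin{equation}\label{eq:proj}
\|(I-\Pi)h\|\le\|\nabla h\|/B .
\end{equation}

Let $Y=W^yx_{a,j}$. The gradient of its first track is bounded pointwise by $2\Sigma/\rho$, and its other tracks are sums of disjoint bumps. Hence $\|\nabla Y\|\le\Lambda^K/\rho$. The state just after the replacement in Step~5 obeys the same bound. The map $\sigma$ does not increase $\|\nabla h\|$. Each later layer commutes with the Laplacian, so it increases $\|\nabla h\|$ by at most its operator norm. By \eqref{eq:proj}, $Y$ and every ideal state are therefore within $\Lambda^K/(\rho B)=\Lambda^{K-K_0}$ of their projections.

The replacement in Step~5 changes each bump by at most $\delta/\rho$ pointwise, and only inside the ball of radius $2\rho$ around $P_T$. These balls are disjoint, so the change has norm at most $\delta/\rho=\Lambda^{-K_0}$.

Since $W^y$ commutes with $\Pi$, the first actual state is $\Pi\sigma(\Pi Y)$. Its distance from $\sigma(Y)$ is at most $\|(I-\Pi)Y\|+\|(I-\Pi)\sigma(Y)\|$. For a later layer $W$, an actual state $\tilde h$ and an ideal state $h$, we have
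\[
\|\Pi\sigma(W\tilde h)-\sigma(Wh)\|\le\|W\|\,\|\tilde h-h\|+\|(I-\Pi)\sigma(Wh)\| .
\]
The two outputs thus differ by at most $(L+2)\,\Xi\,\Lambda^{K-K_0}$. Fix $K_0$ so that this is at most half of the lower bound in \eqref{eq:signal}. The actual network then has margin at least $\Lambda^{-K}$. From now on $K$ may depend on $K_0$.

\textbf{Step 7: Count the points and bound the first layer.}
By \eqref{eq:vol} and \eqref{eq:density}, $d\Lambda^{-K}\le N\le Kd$. Since $N=q^r$ and $q\ge\Lambda$, we get $r\le K\sqrt{\ln p/\ln\ln p}$, and hence $(2r)^r\le\Lambda^K$. The number of inputs is
\[
H=k|J'|\ge\frac{kN}{2(2r)^r}\ge md\,\Lambda^{-K}=p\Lambda^{-K}.
\]

It remains to choose the splitting of $C_a$. For given labels, take all the bits $C_{a,0}(\zeta)$ independent and uniform. Then the bits $C_{a,1}(\zeta)$ are independent and uniform as well. So for each fixed lane, the inner sum in $U$ is a Rademacher series. The operator $E_{g,a}^*E_{g,a}$ is the restriction to $G\times\{a\}$, and $E_{g,a}E_{g,a}^*$ is the restriction to the coset of $G$ that contains $g$. By \eqref{eq:load}, the variance parameter of the series is at most $6N+k\log_2(16qk)$. We apply Lemma~\ref{lem:tropp} on $V_0^k$, sum over the lanes and use $k\le d\le N\Lambda^K$. This gives
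\[
\E\big\|U|_{V_0^k}\big\|\le2q\sqrt{2\Big(6+\frac kN\log_2(16qk)\Big)\ln(2d)}\le\Lambda^K .
\]
For every labeling, some splitting therefore gives $\|W^y\|\le\Lambda^K$ on $V$.

Finally, $|W^yx_{a,j}|\le(2\Sigma,0,T\Theta_j,q\chi_j)$ pointwise. The right side does not depend on $y$ and has norm at most $\Lambda^K$. For trivial $G$ we have $\Pi=I$, so this is the last assertion of the lemma. \qed

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Apply Lemma~\ref{lem:reg} to the trivial group with $\lfloor m/2\rfloor\ge4$ channels. Since $m^2\le p$, this gives $H\ge m^2\Lambda^{-K}$ points $x_j$, together with first layers $W^y$ and dominating vectors $\bar x_j$. Take the summands $V^{(i)}$ and unit vectors $\phi_i$ of Appendix~\ref{app:one}. We use the $H\ell/m$ inputs
\[
\phi_i\otimes(x_j,\bar x_j).
\]
Given labels $y^{(i)}\in\{\pm1\}^H$ for each $i$, let the first layer act on $V^{(i)}\otimes\R^m$ by
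\[
(x,\bar x)\mapsto\big(W^{y^{(i)}}x+\bar x,\ \bar x\big),
\]
and by zero on any unused channel. Its norm is at most $\Lambda^K$. On our inputs the resulting channel vector is nonnegative. The first hidden state is therefore
\[
\Pi\sigma(\phi_i)\otimes\big(W^{y^{(i)}}x_j+\bar x_j,\ \bar x_j\big).
\]
Let the second layer average each channel over $G$ and subtract the second block from the first. It has norm $\sqrt2$. Its output is the constant function $a_iW^{y^{(i)}}x_j$, where $a_i=\int\sigma(\phi_i)\ge1/3$.

On constant functions, $\Pi\sigma$ is the ordinary ReLU. We may therefore continue with the remaining layers from Lemma~\ref{lem:reg}, acting on the channel index. These layers do not depend on the labels, and the output is $a_if_{y^{(i)}}(x_j)$. After normalization, $H\ell/m\ge m\ell\Lambda^{-K}$ points are shattered with margin $\Lambda^{-K}$. \qed

\end{document}
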